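# Repeated recycling under budgeted uncertainty: a tight bound for one uncertain row and undecidability for two

Claude

*Autonomous unpublished manuscript*

**Abstract** Büsing, Gersing, and Koster strengthen robust combinatorial optimization problems by recycling valid knapsack inequalities. We study how far this operation reaches when it is repeated, treating an uncertain objective as a row by means of a cutoff. For one uncertain row, repeated recycling refutes exactly the cutoffs below the value of their bilinear formulation. This value is the integer optimum if the nominal formulation is integral. With $n$ variables and budget $\Gamma$, at most $(2+1/\varepsilon)^2(\ln(n/(\Gamma\varepsilon^2))+3)$ rounds of one inequality each close all but an $\varepsilon$-fraction of the gap between the nominal and the bilinear bound. Conversely, some robust matching problems on forests require $(1-o(1))\varepsilon^{-2}\ln(n/\Gamma)$ rounds, even if every round adds all recycled inequalities. Here $\Gamma$ is integral, $\varepsilon\to0$, and $\ln(1/\varepsilon)=o(\ln(n/\Gamma))$. In this range, the two bounds agree including the leading constant. For two uncertain rows, we show that it is undecidable whether repeated recycling ever proves infeasibility. This holds for 84 binary variables and, without a bound on their number, for integral nominal formulations.

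**Keywords** Robust optimization · Integer programming · Cutting plane rank · Lower bounds · Undecidability

**Mathematics Subject Classification** 90C11 · 90C17 · 90C57 · 90C60

## 1 Introduction

The budgeted uncertainty model of Bertsimas and Sim [1, 2] protects a linear expression against the simultaneous deviation of a limited number of its coefficients. Its standard reformulation is small, but has a weak linear relaxation. Büsing, Gersing, and Koster [3] showed that this relaxation can be improved considerably by *recycling* inequalities that are known to be valid for the binary variables. The improved relaxation may imply new inequalities of this kind, which can be recycled in turn. In this paper, we study what this process can prove and how many rounds it needs.

We first fix the model. Let $P\subseteq[0,1]^n$ be a non-empty polytope, the *nominal formulation*, which is given by the constraints without uncertainty. Each of $m\ge1$ *uncertain rows* $j\in[m]$ has nominal coefficients $a_j\in\mathbb R^n$, deviations $\hat a_j\in\mathbb R^n_{\ge0}$, a budget $\Gamma_j\in(0,n]$, and a right-hand side $b_j$. The robust problem asks for a binary $x\in P$ and $p,z\ge0$ with

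$$a_j^\top x+\Gamma_jz_j+\sum_{i\in[n]}p_{ji}\le b_j\qquad\forall j\in[m],\tag{1}$$

$$p_{ji}+z_j\ge\hat a_{ji}x_i\qquad\forall j\in[m],\ i\in[n].\tag{2}$$

An uncertain objective is a row whose right-hand side is a *cutoff*, as obtained from an incumbent in branch and bound. Proving that the minimum exceeds the cutoff amounts to proving that the system is infeasible.

In [4], the constraints (2) are replaced with

$$p_{ji}+x_iz_j\ge\hat a_{ji}x_i\qquad\forall j\in[m],\ i\in[n],\tag{3}$$

which are equivalent for binary $x$. We call the system $x\in P$, $p,z\ge0$, (1), (3) the *bilinear formulation*. If $\pi^\top x\le\pi_0$ is valid and $(\pi,\pi_0)\ge0$, then summing (3) with weights $\pi_i$ gives the *recycled inequality*

$$\pi_0z_j+\sum_{i\in[n]}\pi_ip_{ji}\ge\sum_{i\in[n]}\pi_i\hat a_{ji}x_i\tag{4}$$

of [3, Theorems 1 and 2]. For an uncertain objective, these inequalities often define facets, and those recycled from $P$ can be separated in polynomial time. They nearly close the gap in experiments on bipartite matching, although they do not describe the convex hull [3, Example 5]. It is also observed in [3, Sect. 2.1] that one uncertain row can imply inequalities to be recycled for another. The study of this interaction is left open there.

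Several other approaches strengthen the robust formulation. Atamtürk [5] gives an extended formulation that preserves the nominal integrality gap, and Joung and Park [6] separate submodular inequalities. Multiplying inequalities by variables is the basis of the technique of Sherali and Adams [7]. Repeating a relaxation step is also classical. Lift-and-project reaches the convex hull of a mixed 0–1 program in $n$ rounds [8], Kojima and Tunçel [9] prove the convergence of successive relaxations of quadratic systems, and Caprara and Locatelli [10] analyze iterated domain reduction. Bodur et al. [11] bound the number of rounds of aggregation cuts from below. To our knowledge, neither a convergence result nor a bound on the number of rounds is known for recycling.

**Contribution**

For one uncertain row, we show that repeated recycling proves infeasibility if and only if the bilinear formulation is infeasible. Thus, for robust bipartite matching and any other problem with integral $P$, it refutes every unattainable cutoff. Our main result determines the worst-case number of rounds. Leaving only an $\varepsilon$-fraction of the gap between the nominal and the bilinear bound takes

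$$(1+o(1))\,\frac{\ln(n/\Gamma)}{\varepsilon^2}$$

rounds for integral $\Gamma$, as $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(\ln(n/\Gamma))$. The upper bound uses one explicit inequality per round. The lower bound allows all recycled inequalities in each round and holds for matchings in forests. Hence, no better separation of recycled inequalities can improve even the leading constant.

For two uncertain rows, infeasibility of the bilinear formulation no longer guarantees success. We show that success is undecidable, and that the number of rounds in the successful cases has no computable bound.

All results concern the inequalities (4). The lifted, partially recycled inequalities of [3, Sect. 5] are not part of the process.

**Outline**

In Sect. 2, we define repeated recycling and describe the points that survive a round. In Sect. 3, we prove the upper bound for one row. In Sect. 4, we construct the matching problems for the lower bound. In Sect. 5, we consider two rows.

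## 2 Recycling in rounds

**Definition 1** Let $R_0$ be the set of all $(x,p,z)$ with $x\in P$ and $p,z\ge0$ that satisfy (1) and (2). For $t\ge0$, let $X_t$ be the projection of $R_t$ onto $x$. We obtain $R_{t+1}$ from $R_t$ by adding (4) for all $j\in[m]$ and all $(\pi,\pi_0)\ge0$ such that $\pi^\top x\le\pi_0$ is valid for $X_t$. The *recycling rank* of the system is the smallest $t$ with $X_t=\emptyset$, or $\infty$ if there is none.

By induction, no integer-feasible solution is ever removed. If $P$ is integral, then the first round already recycles every valid knapsack inequality of the nominal problem.

The following lemma replaces the infinitely many inequalities of a round by one auxiliary point per row. We set $X_{-1}=[0,1]^n$.

**Lemma 1** *For $t\ge-1$, we have $x\in X_{t+1}$ if and only if $x\in P$ and there exist $p,z\ge0$ satisfying (1) as well as points $u^1,\dots,u^m\in X_t$ with*

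$$p_{ji}+u^j_iz_j\ge\hat a_{ji}x_i\qquad\forall j\in[m],\ i\in[n].\tag{5}$$

**Proof** For $t=-1$, the best choice is $u^j=(1,\dots,1)$, which gives (2). Let $t\ge0$. We may assume $X_t\ne\emptyset$, as otherwise both conditions fail.

Suppose that (5) holds. Then (2) follows from $u^j_i\le1$. If $\pi^\top x\le\pi_0$ is valid for some $X_s$ with $s\le t$, then $u^j$ satisfies it, so summing (5) with weights $\pi_i\ge0$ yields (4). Hence $(x,p,z)\in R_{t+1}$.

Conversely, let $(x,p,z)\in R_{t+1}$, and suppose that no suitable $u^j$ exists for some $j$. Then the vector $w$ with $w_i=\hat a_{ji}x_i-p_{ji}$ lies outside the closed convex set $z_jX_t-\mathbb R^n_{\ge0}$. A separating hyperplane gives $\pi\ge0$ with $\pi^\top w>z_j\pi_0$, where $\pi_0=\max_{u\in X_t}\pi^\top u\ge0$. This contradicts (4). □

We call $u^j$ a *witness* for $x$. The bilinear constraints (3) say that $x$ is its own witness. Therefore, the rank is infinite whenever the bilinear formulation is feasible.

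The lemma also shows that each $X_t$ is a polytope, which is computable for rational data. Indeed, if $X_t=\{u\mid Bu\le\beta\}$ is non-empty, then we can replace $z_ju^j$ by a vector $w^j$ with $Bw^j\le z_j\beta$ and project.

## 3 An upper bound for one uncertain row

In this and the next section, we let $m=1$ and drop the index $j$. Writing $(y)^+=\max\{y,0\}$, we define

$$v^{\mathrm{NOM}}=\min_{x\in P}a^\top x,\qquad v^{\mathrm{BIL}}=\min_{z\ge0}\ \min_{x\in P}\ \Gamma z+\sum_{i\in[n]}\bigl(a_i+(\hat a_i-z)^+\bigr)x_i.$$

The bilinear formulation is feasible if and only if $b\ge v^{\mathrm{BIL}}$. As in [1], it suffices to consider $z\in\{0,\hat a_1,\dots,\hat a_n\}$, since for fixed $x$ the objective is piecewise linear in $z$ with these breakpoints and is eventually increasing. If $P$ is integral, then the inner minimum is attained at a binary point, so $v^{\mathrm{BIL}}$ is the robust integer optimum.

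The rank is zero for $b<v^{\mathrm{NOM}}$ and infinite for $b\ge v^{\mathrm{BIL}}$. In the remaining case, we call

$$\varepsilon=\frac{v^{\mathrm{BIL}}-b}{v^{\mathrm{BIL}}-v^{\mathrm{NOM}}}\in(0,1]$$

the *margin* of the system.

Multiplying $a,\hat a,b,p,z$ by a positive constant does not change the sets $X_t$. For the rest of this section, we therefore assume $v^{\mathrm{BIL}}-v^{\mathrm{NOM}}=\Gamma$. With $g(x)=a^\top x-v^{\mathrm{NOM}}$, the row reads

$$g(x)+\Gamma z+\sum_{i\in[n]}p_i\le\Gamma(1-\varepsilon),\tag{6}$$

and all $x\in P$ satisfy

$$g(x)\ge0,\qquad g(x)+\sum_{i\in[n]}(\hat a_i-\theta)^+x_i\ge\Gamma(1-\theta)\quad\forall\theta\ge0.\tag{7}$$

These inequalities allow us to turn one knapsack inequality into the next.

**Lemma 2** *Let $\pi\in[0,1]^n$ be such that $\pi^\top x\le\Gamma$ is valid for $X_t$, where $t\ge0$. Let $\theta\ge0$, and assume that $\theta\ge1$ or that $\pi_i=1$ for all $i$ with $\hat a_i>\theta$. Then*

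$$\sum_{i\in[n]}\min\{\pi_i\hat a_i,\theta\}\,x_i\le\Gamma(\theta-\varepsilon)\tag{8}$$

*is valid for $X_{t+1}$.*

**Proof** We recycle $\pi^\top x\le\Gamma$. Together with (6) and $\pi_i\le1$, this gives

$$g(x)+\sum_{i\in[n]}\pi_i\hat a_ix_i\le\Gamma(1-\varepsilon).$$

If $\theta\ge1$, then (8) follows from $g(x)\ge0$. Otherwise, we subtract the second inequality of (7). By assumption, the resulting coefficients are $\pi_i\hat a_i-(\hat a_i-\theta)^+=\min\{\pi_i\hat a_i,\theta\}$. □

For $\theta<\varepsilon$, inequality (8) is a contradiction. To get there, we lower $\theta$ gradually. Rescaling (8) to the right-hand side $\Gamma$ increases the coefficients of variables with $\theta-\varepsilon<\hat a_i\le\theta$. If $\theta$ falls slowly enough, then $\pi_i$ reaches one before $\theta$ passes $\hat a_i$. This resembles the multiplicative weights method [12].

**Theorem 1** *A system with one uncertain row and margin $\varepsilon\in(0,1]$ has recycling rank at most*

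$$\Bigl(2+\frac1\varepsilon\Bigr)^2\Bigl(\ln\frac{n}{\Gamma\varepsilon^2}+3\Bigr).$$

*One recycled inequality per round suffices to attain this bound.*

**Proof** We set

$$\alpha=\frac{\varepsilon}{1+\varepsilon},\qquad\kappa=\frac{(\varepsilon-\alpha)\Gamma}{n},\qquad L=\ln\frac{n}{\Gamma\varepsilon^2}+3,\qquad\mu=\frac{L}{\alpha^2}.$$

Then $L\ge3$, and $\varepsilon-\alpha\ge\varepsilon^2/2$ implies $\ln(1/\kappa)\le L-2$. Define

$$\theta_k=\sqrt{k/\mu},\qquad\zeta_k=\theta_k-\alpha,\qquad K=\lceil\mu(1+\alpha)^2\rceil,\qquad k_0=\lceil\mu\varepsilon^2\rceil-1.$$

Thus $k_0$ is the largest index with $\theta_{k_0}<\varepsilon$. We have $2\le k_0<K$ and $\zeta_k>0$ for $k>k_0$. Starting from $\pi^K=0$, let

$$\pi^{k-1}_i=\min\Bigl\{1,\frac{\pi^k_i\hat a_i+\kappa}{\zeta_k}\Bigr\}\qquad\text{for }k=K,\dots,k_0+1.$$

We first show that these vectors meet the assumption on $\theta$ in Lemma 2:

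$$k_0\le k\le K,\quad\theta_k<1,\quad\hat a_i>\theta_k\quad\Longrightarrow\quad\pi^k_i=1.\tag{9}$$

Fix such $k$ and $i$, and write $\theta=\theta_k$. Since $\theta_{k+1}\ge\varepsilon>\alpha$, we have

$$\theta-\zeta_{k+1}=\alpha-\frac{1}{\mu(\theta_{k+1}+\theta_k)}\ge\alpha\Bigl(1-\frac1L\Bigr)>0.$$

Let $s^*=\mu(\theta+\alpha)^2$ and $\ell=\lfloor s^*\rfloor$. Then $k+1\le\ell\le K$, and $\theta/\zeta_r\ge1$ holds for $k+1\le r\le\ell$. Using $\theta<1$ and $\hat a_i>\theta$, the recursion yields

$$\pi_i^{\ell-1}\ge\min\{1,\kappa\theta/\zeta_\ell\},\qquad\pi_i^{r-1}\ge\min\{1,\pi_i^r\theta/\zeta_r\}\quad\text{for }k+1\le r<\ell.$$

It follows that $\pi_i^k\ge\min\{1,\kappa\prod_{r=k+1}^{\ell}\theta/\zeta_r\}$. The factors decrease in $r$, and hence

$$\begin{aligned}
\sum_{r=k+1}^{\ell}\ln\frac{\theta}{\zeta_r}
&\ge\int_{k+1}^{s^*}\ln\frac{\theta}{\sqrt{s/\mu}-\alpha}\,ds
=\int_{\zeta_{k+1}}^{\theta}2\mu(\zeta+\alpha)\ln\frac\theta\zeta\,d\zeta\\
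&\ge\int_{\zeta_{k+1}}^{\theta}2\mu(\theta-\zeta)\,d\zeta
=\mu(\theta-\zeta_{k+1})^2\ge L\Bigl(1-\frac1L\Bigr)^2\ge\ln\frac1\kappa.
\end{aligned}$$

The second inequality uses $\zeta+\alpha\ge\theta$ and $\ln(\theta/\zeta)\ge1-\zeta/\theta$. This proves (9).

Next, we show by downward induction that $(\pi^k)^\top x\le\Gamma$ is valid for $X_{K-k}$. This is clear for $k=K$. If it holds for some $k>k_0$, then (9) allows us to apply Lemma 2 with $\theta_k$. Adding $\sum_i\kappa x_i\le(\varepsilon-\alpha)\Gamma$ to (8) gives

$$\sum_{i\in[n]}\bigl(\min\{\pi_i^k\hat a_i,\theta_k\}+\kappa\bigr)x_i\le\Gamma\zeta_k.$$

Since $\theta_k>\zeta_k$, each coefficient is at least $\zeta_k\pi_i^{k-1}$. This completes the induction.

Finally, we apply Lemma 2 with $\pi^{k_0}$ and $\theta_{k_0}<\varepsilon$. The left-hand side of (8) is non-negative and its right-hand side is negative, so $X_{K-k_0+1}=\emptyset$. We have recycled one inequality per round, and

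$$K-k_0+1\le K-1\le\mu(1+\alpha)^2=(2+1/\varepsilon)^2L.\qquad\square$$

**Corollary 1** *A system with one uncertain row has finite recycling rank if and only if $b<v^{\mathrm{BIL}}$, which can be decided by solving $n+1$ linear programs over $P$. If $P$ is integral, then the rank is finite if and only if the robust integer problem is infeasible.*

Theorem 1 is a statement about the strength of the inequalities (4), and we do not propose it as a faster way to compute $v^{\mathrm{BIL}}$. It shows that, for refuting a cutoff, repetition recovers everything that is lost in passing from (3) to (4).

## 4 A lower bound for matchings in forests

The proof above uses one inequality per round, and depends on $P$ only through $v^{\mathrm{NOM}}$ and $v^{\mathrm{BIL}}$. One might expect exact separation to be much faster. To see that it is not, we construct long sequences of points in which each point is a witness for its predecessor.

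For a robust maximum weighted matching problem on a forest, $P$ is given by the degree constraints and is integral. The vector $a$ consists of the negated edge weights, so a deviation lowers the weight of an edge. A *spider* is a tree formed by paths of three edges, its *legs*, that start at a common center. Beginning at the center, we call the edges of a leg *inner*, *middle*, and *outer*.

**Example 1** Consider a spider with two legs, unit weights, and $\Gamma=1$. The outer edges have deviation one, and the other edges are certain. The maximum nominal weight is three and the maximum robust weight is two. Hence $b=-2-\varepsilon$ has margin $\varepsilon\in(0,1)$.

For $\xi\in[1/2,1]$, let $x(\xi)\in P$ have the values $1/2$, $1-\xi$, and $\xi$ on the inner, middle, and outer edges. It satisfies (1) with $p=0$ and $z=1-\varepsilon$. As long as $\xi\le1-\varepsilon$, it also satisfies (5) with $u=x(\xi/(1-\varepsilon))$. Starting from $\xi=1/2$, Lemma 1 shows that the rank is at least $\lfloor\ln2/\ln\frac1{1-\varepsilon}\rfloor$.

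If $1/\varepsilon$ is an integer, then scaling by $1/\varepsilon$ gives integer data and a cutoff that asks for an improvement of one unit. Thus, proving optimality can take exponentially many rounds in the encoding length, even with six edges.

With $N$ legs, the same argument gives about $(\ln N)/\varepsilon$ rounds. We gain another factor $1/\varepsilon$ by using legs of many different weights. While the values on one group of outer edges grow towards one, the sequence moves on to heavier legs. This permits a larger $z$, which stops the growth in time.

**Theorem 2** *Let $\varepsilon\in(0,1)$, and let $\Gamma\ge1$ and $N\ge3$ be integers such that*

$$T=\Bigl\lfloor\Bigl(\frac1\varepsilon-1\Bigr)^2\bigl(\sqrt{\ln N}-1\bigr)^2\Bigr\rfloor\ge1.$$

*There is a robust maximum weighted matching problem with budget $\Gamma$ on a forest with $3\Gamma NT$ edges such that the cutoff with margin $\varepsilon$ has recycling rank at least $T$.*

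**Proof** Let $\mu=T/(1-\varepsilon)^2$, and set $z_t=\sqrt{t/\mu}$ and $\theta_t=z_t+\varepsilon$ for $t=0,\dots,T$. Note that $\theta_T=1$.

The forest consists of $\Gamma$ identical spiders. Each has $N$ legs of every *level* $\ell\in[T]$. All three edges of a leg of level $\ell$ have weight $\theta_\ell$. The outer edge has deviation $\theta_\ell$, and the other two are certain. Let $W=N\sum_{\ell\in[T]}\theta_\ell$.

A matching contains two edges of a leg only if these are the inner and the outer edge. This happens for at most one leg per spider. Hence, the maximum nominal weight is $\Gamma(W+1)$. Letting the outer edges of these at most $\Gamma$ legs deviate shows that the robust weight is at most $\Gamma W$. The matching of all middle edges attains this value. Thus

$$v^{\mathrm{NOM}}=-\Gamma(W+1),\qquad v^{\mathrm{BIL}}=-\Gamma W,\qquad b=-\Gamma(W+\varepsilon).$$

For $t\in[T+1]$ and $\ell\in[T]$, define

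$$\xi_\ell^t=\frac1N\prod_{s=\ell}^{t-1}\frac{\theta_\ell}{z_s}\quad\text{if }\ell\le t,\qquad\xi_\ell^t=0\quad\text{otherwise}.$$

We claim that $\xi_\ell^t\le1$. For $\ell\le t$, comparing a decreasing sum with an integral gives

$$\begin{aligned}
\ln(N\xi_\ell^t)&\le\int_{\ell-1}^\infty\Bigl(\ln\frac{\theta_\ell}{\sqrt{s/\mu}}\Bigr)^+ds
=\int_{z_{\ell-1}}^{\theta_\ell}2\mu\zeta\ln\frac{\theta_\ell}{\zeta}\,d\zeta\\
&\le\mu(\theta_\ell-z_{\ell-1})^2\le(\varepsilon\sqrt\mu+1)^2\le\ln N.
\end{aligned}$$

The last three inequalities use $\zeta\ln(\theta_\ell/\zeta)\le\theta_\ell-\zeta$, then $z_\ell-z_{\ell-1}\le1/\sqrt\mu$, and finally the choice of $T$.

On every leg of level $\ell$, let $x^t$ have the value $\xi_\ell^t$ on the outer edge and $1-\xi_\ell^t$ on the middle edge. On the inner edge, let it have the value $1/N$ if $\ell=t$, and zero otherwise. Since $\xi_t^t=1/N$ for $t\in[T]$, all degree constraints hold, so $x^t\in P$.

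For $t\in[T]$, the point $(x^t,0,z_t)$ satisfies (1), because

$$a^\top x^t+\Gamma z_t=-\Gamma(W+\theta_t)+\Gamma z_t=b.$$

It satisfies (5) with $u=x^{t+1}$, because only outer edges are uncertain and $\theta_\ell\xi_\ell^t\le z_t\xi_\ell^{t+1}$ for all $\ell$. Starting from $x^{T+1}\in X_{-1}$, Lemma 1 yields $x^t\in X_{T-t}$ for $t=T,\dots,1$. In particular, $X_{T-1}\ne\emptyset$. □

The two theorems agree up to lower-order terms.

**Corollary 2** *Let $\rho(n,\Gamma,\varepsilon)$ be the maximum recycling rank of a system with one uncertain row, $n$ variables, integral budget $\Gamma$, and margin $\varepsilon$. If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\ln(n/\Gamma))$, then*

$$\rho(n,\Gamma,\varepsilon)=(1+o(1))\,\frac{\ln(n/\Gamma)}{\varepsilon^2}.$$

*The same holds if the maximum is restricted to matching problems on forests.*

**Proof** The upper bound follows from Theorem 1. For the lower bound, let $q=n/\Gamma$ and $N=\lfloor q\varepsilon^2/(3\ln q)\rfloor$. Then $\ln N=(1-o(1))\ln q$, so Theorem 2 gives $T=(1-o(1))\varepsilon^{-2}\ln q$. Moreover, $T\le\varepsilon^{-2}\ln q$ implies $3\Gamma NT\le n$. We fill up to $n$ edges with isolated edges of weight and deviation zero. □

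The lower bound also applies if $\varepsilon$ is the ordinary relative gap of a minimization problem with non-negative costs. For this, require in Theorem 2 that the centers and the nodes between middle and outer edges are covered. This gives an assignment problem whose polytope contains $x^1,\dots,x^T$. Keep the deviations, and assign cost $1-\theta_\ell$ to the inner edges of level $\ell$ and cost zero to all other edges. Every inner edge now forces the outer edge of its leg, so $v^{\mathrm{NOM}}=0$ and $v^{\mathrm{BIL}}=\Gamma$. The same sequence shows that the cutoff $(1-\varepsilon)v^{\mathrm{BIL}}$ has rank at least $T$.

Klein and Young [13] prove a lower bound of similar order for Dantzig–Wolfe methods. Their bound counts calls to an optimization oracle, whereas a round of Definition 1 may add arbitrarily many inequalities.

## 5 Undecidability for two uncertain rows

With two rows, a point has two witnesses. We now show that this suffices to simulate a probabilistic automaton. Such automata were used by Blondel and Tsitsiklis [14] to prove undecidability for products of matrices. We need the following result of Rote [15, Theorem 1(a)]. Let $\Delta$ be the set of probability row vectors of length seven.

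> Given rational stochastic matrices $M_1,\dots,M_4$ of size $7\times7$ and a rational $v^0\in\Delta$, it is undecidable whether some vector $v^0M_{k_1}\cdots M_{k_r}$ has first entry greater than $1/7$.

We call these vectors, including $v^0$, *reachable*, and set $V=\{v\in\Delta\mid v_1\le1/7\}$.

### 5.1 Prescribing the witnesses

Let $\mathcal Y$ be the set of non-negative matrices $y=(y_{\ell i})$, with $\ell\in\{0,1,2\}$ and $i\in[7]$, whose entries sum to one. We define a continuous map $\Phi:\mathcal Y\to\mathcal Y$ by

$$h(y)=\sum_{\ell,i}2^{-\ell}y_{\ell i},\qquad\Phi(y)_{\ell i}=\frac{2^{-\ell}y_{\ell i}}{h(y)}.$$

Let $Q\subseteq\mathcal Y\times\mathcal Y$ be a non-empty rational polytope that is invariant under exchanging the two components. Starting from $Q_0=Q$, we let $Y_t$ be the projection of $Q_t$ onto either component and set

$$Q_{t+1}=\{(y^1,y^2)\in Q\mid\Phi(y^1)\in Y_t,\ \Phi(y^2)\in Y_t\}.$$

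These sets are compact, symmetric, and nested.

To realize this recursion by recycling, we represent each entry $y^j_{\ell i}$ by $K\ge2$ variables $x_{j\ell ir}$ with $r\in[K]$. Thus $n=42K$. Let $A(x)=(y^1,y^2)$ be obtained by averaging over $r$, and let $C(y^1,y^2)$ be the vector with $x_{j\ell ir}=y^j_{\ell i}$.

Row $j\in\{1,2\}$ has $\Gamma_j=b_j=1$. In this row, the variable $x_{j\ell ir}$ has nominal coefficient $(1-2^{-\ell})/K$ and deviation $2^{-\ell}$. All other coefficients and deviations are zero.

**Lemma 3** *Let $P\subseteq[0,1]^n$ be a polytope with $C(Q)\subseteq P$ and $A(P)\subseteq Q$. Then, for all $t\ge0$, we have $X_t=\emptyset$ if and only if $Q_t=\emptyset$. If the bilinear formulation is feasible, then $Q$ contains a pair of fixed points of $\Phi$.*

**Proof** Let $x\in P$ and $A(x)=(y^1,y^2)$. Row $j$ reads $z_j+\|p_j\|_1\le h(y^j)$. Suppose that this row and (5) hold with some $u^j\in P$. Summing (5) over the variables $x_{j\ell ir}$ yields

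$$\|p_j\|_1+Kz_j\ge Kh(y^j)\ge K\|p_j\|_1+Kz_j.$$

Since $K\ge2$, we obtain $p_j=0$ and $z_j=h(y^j)$, and all summed inequalities are tight. Hence, the $j$-th component of $A(u^j)$ is $\Phi(y^j)$. For $u^1=u^2=x$, this proves the second statement.

For the first statement, we show $A(X_t)\subseteq Q_t$ and $C(Q_t)\subseteq X_t$ by induction. The first inclusion is clear for $t=0$, and its induction step follows from Lemma 1 and the observation above.

For the second inclusion, let $x=C(y^1,y^2)$ with $(y^1,y^2)\in Q$, and choose $p=0$ and $z_j=h(y^j)$. Then (1) and (2) hold, so $x\in X_0$. If $(y^1,y^2)\in Q_{t+1}$, then for each $j$ there is a pair in $Q_t$ with $j$-th component $\Phi(y^j)$. Its image under $C$ lies in $X_t$ by induction and is a witness for row $j$. Thus $x\in X_{t+1}$. □

### 5.2 Simulating an automaton

We call the column vector $(\tau_0,\tau_1,\tau_2)^\top$ of row sums of $y\in\mathcal Y$ its *tag*. For $s\in[0,1]$ and $v\in\Delta$, let

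$$\sigma(s)=\frac{(1,s,s^2)^\top}{1+s+s^2},\qquad y(s,v)=\sigma(s)\,v\in\mathcal Y.$$

Then $\Phi(y(s,v))=y(s/2,v)$. The tag therefore acts as a clock, while $v$ is passed unchanged to the witness. We use the clock to apply each of the four matrices to $v$, and afterwards to restart at $v^0$.

With $\omega=(64,1,0)^\top/65$, let $Q$ be the convex hull of the pairs

$$\bigl(y(2^{-k},v),\ y(1,vM_k)\bigr)\qquad\text{for }k\in[4],\ v\in V,\tag{10}$$

$$\bigl(\tau v,\ y(1,v^0)\bigr)\qquad\text{for }\tau\in\{\sigma(0),\omega,\sigma(1/32)\},\ v\in\Delta,\tag{11}$$

and of the same pairs with exchanged components. Each family is affine in $v$, so $Q$ is a computable rational polytope.

**Lemma 4** *The polytope $Q$ has the following properties.*

1. *If $(y(2^{-k},v),y')\in Q$ with $k\in[4]$, then $v\in V$ and $y'=y(1,vM_k)$.*
2. *If $(y,y')\in Q$ and $y$ has tag $\sigma(0)$, then $y'=y(1,v^0)$.*
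3. *We have $(y(s,v),y(1,v^0))\in Q$ for all $s\in[0,1/32]$ and $v\in\Delta$.*
4. *For $y\in Y_0$, the iterates $\Phi^r(y)$ converge to a matrix with tag $\sigma(0)$.*

**Proof** The first components of the generating pairs have the tags $\sigma(1),\sigma(1/2),\dots,\sigma(1/32)$, $\sigma(0)$, and $\omega$. For $c=2^{-k}$ with $k\in[4]$, consider the linear function $c^2\tau_0-2c\tau_1+\tau_2$ of the tag. At $\sigma(s)$, it is a positive multiple of $(s-c)^2$. At $\omega$, it is a positive multiple of $c(c-1/32)>0$. Hence, a pair in $Q$ whose first component has tag $\sigma(c)$ is a convex combination of the pairs (10) for this $k$. This gives property 1. The same argument with the function $\tau_1+\tau_2$ gives property 2.

For $q=32s\in[0,1]$, we have

$$(1,s,s^2)=(1-q)^2(1,0,0)+2q(1-q)\bigl(1,\tfrac1{64},0\bigr)+q^2\bigl(1,\tfrac1{32},\tfrac1{1024}\bigr).$$

Thus $\sigma(s)$ is a convex combination of the tags in (11), which proves property 3.

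Finally, every $y\in Y_0$ has a non-zero row $\ell=0$. The matrix $\Phi^r(y)$ arises by multiplying row $\ell$ with $2^{-r\ell}$ and normalizing. This proves property 4. □

**Lemma 5** *All sets $Q_t$ are non-empty if and only if all reachable vectors lie in $V$.*

**Proof** Assume that all reachable vectors lie in $V$. For each reachable $v$, take the pairs (10), the pairs $(y(2^{-k},v),y(1,v^0))$ for all integers $k\ge5$, and their exchanged versions. By property 3, this gives a non-empty set $S\subseteq Q$. Both projections of $S$ equal

$$\{y(2^{-k},v)\mid k\in\mathbb Z_{\ge0},\ v\text{ reachable}\}.$$

As $\Phi$ maps this set into itself, induction yields $S\subseteq Q_t$ for all $t$.

Conversely, assume that all $Q_t$ are non-empty. Then $Y=\bigcap_tY_t$ is non-empty and compact. Since $\Phi(Y_{t+1})\subseteq Y_t$, we have $\Phi(Y)\subseteq Y$. Moreover, if $y\in Y$ has only one partner $y'$ with $(y,y')\in Q$, then this pair lies in every $Q_t$, so $y'\in Y$.

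By property 4, the set $Y$ contains a matrix with tag $\sigma(0)$. Property 2 then yields $y(1,v^0)\in Y$. Whenever $y(1,v)\in Y$, applying $\Phi$ gives $y(2^{-k},v)\in Y$ for all $k\in[4]$. Property 1 implies $v\in V$ and $y(1,vM_k)\in Y$. By induction on the length of the product, all reachable vectors lie in $V$. □

**Theorem 3** *For rational systems with two uncertain rows, it is undecidable whether the recycling rank is finite. This remains true if both rows have non-negative coefficients and budget one, the bilinear formulation is infeasible, and either one of the following restrictions is imposed:*

- *$n=84$, and the two uncertain rows are fixed, so that only $P$ is part of the input;*
- *$P$ is integral, with $n$ being part of the input.*

*In both cases, no computable function of the encoding length bounds all finite ranks.*

**Proof** Given $M_1,\dots,M_4$ and $v^0$, we construct $Q$ as above. For the first restriction, we choose $K=2$ and $P=C(Q)$.

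For the second restriction, let $K\ge2$ be a common denominator of the vertices of $Q$, and let

$$P=\operatorname{conv}\{x\in\{0,1\}^n\mid A(x)\text{ is a vertex of }Q\}.$$

Clearly $A(P)\subseteq Q$. Every vertex of $Q$ has binary preimages under $A$, and by symmetry their average is the image of the vertex under $C$. Hence $C(Q)\subseteq P$.

In both cases, Lemmas 3 and 5 show that the rank is finite if and only if some reachable vector lies outside $V$. This is undecidable by Rote's theorem.

By property 4 of Lemma 4, a fixed point of $\Phi$ in $Y_0$ has tag $\sigma(0)$. By property 2, no pair in $Q$ has this tag in both components. Lemma 3 thus shows that the bilinear formulation is infeasible.

Finally, a computable bound $t$ on the finite ranks would allow us to decide finiteness by computing $X_t$. □

One of the two rows may be read as an objective with a cutoff. Hence, Corollary 1 already fails when a single uncertain constraint is added to an uncertain objective. In contrast, lift-and-project refutes each of the above systems with $n=84$ in at most 84 rounds [8].

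## 6 Conclusions

We studied how far recycling reaches when its consequences are recycled again. For one uncertain row, it refutes exactly the systems whose bilinear formulation is infeasible. In the range of Corollary 2, an explicit rule with one inequality per round is asymptotically as fast in the worst case as adding all recycled inequalities. For two uncertain rows, no algorithm can tell whether the process succeeds.

Several questions remain open. Our lower bounds do not cover partially recycled inequalities, and it would be interesting to know whether these reduce the number of rounds. The polytopes in Theorem 3 are tailored to the reduction, so termination may be decidable for specific nominal problems such as matching. Finally, we have not tested computationally whether a few rounds of recycling with a cutoff pay off within branch and cut.
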